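# How Far Local Conditional Sparsity Reaches: Minimax Inference for Linear Contrasts in Dense High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single coefficient of a dense linear model can be estimated at the parametric rate when its covariate has few conditional neighbors. We ask what a sparse but unknown conditional dependence graph gives for a general linear contrast, such as a group effect or the mean response at a new point. For Gaussian designs with labeled and unlabeled observations, we determine the minimax rate up to logarithmic factors in two settings. The first covers every contrast when the dimension is very large. The second covers contrasts spread over the covariates, at every dimension polynomially larger than the total sample size. There the exponent of the rate is a staircase with arbitrarily many steps, and each step is attained by a bias correction of a different order. The lower bounds rest on the fact that a sparse precision matrix can statistically imitate a dense one. All upper bounds are attained in polynomial time.

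## 1. Introduction

In many high-dimensional regressions the response depends weakly on a great many covariates, while each covariate depends directly on only a few others. Xiong, Chen, Long and Li (2026) exploit this by regressing the response on a target covariate and its estimated conditional neighborhood. They obtain root-$n$ inference for one coefficient, or a fixed number of coefficients, under conditions that ensure exact recovery of the neighborhoods. Many quantities of interest, however, combine a large number of coefficients.

Earlier work falls into three groups. The first assumes sparse coefficients. Cai and Guo (2017) found minimax rates for sparse and dense loadings, and Xie and Huang (2026) treat general loadings.

The second allows dense coefficients and assumes sparsity in the one direction of interest (Zhu and Bradic, 2018; see also Liang, Xue and Jia, 2022, for neighborhood regression). For a coordinate with $d$ neighbors, Bradic, Fan and Zhu (2022) proved that the minimax rate is $n^{-1/2}+d\log p/n$ when $d\le p^c$ for some $c<1/2$. Chen and Zhang (2023) improved the upper bound with unlabeled data. For a general contrast, the relevant direction is not sparse even when the graph is.

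The third assumes no sparsity. It includes the polynomial estimators of Kong and Valiant (2018) and the work of Lu (2026), who found the minimax rate for a linear functional when $p/n$ stays bounded and above one. None of these results says what a sparse graph is worth for a general contrast.

Consider the model
$$
Y=X^\top\beta+\varepsilon,\qquad X\in\mathbb R^p,
$$
with $n$ labeled observations and $N\ge0$ unlabeled ones. Put $m=n+N$, and suppose the precision matrix of $X$ has an unknown graph of maximum degree $d$. The target is $a^\top\beta$ for a given unit vector $a$.

There are three contributions. Rates are stated here up to logarithms.

(1) For $p\ge m^5$ we find the minimax rate for **every** contrast (Theorem 3). If $a$ has $k$ nonzero entries of equal size, the rate is
$$
\frac1{\sqrt n}+\min\Big\{\frac{d\sqrt k}{\sqrt{nm}},\ \Big(\frac{d\sqrt k}{m}\Big)^{1/2},\ \frac d{\sqrt m},\ 1\Big\}.
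$$

(2) For contrasts spread over the covariates, and **every** $p\ge m^{1+\kappa}$ with $\kappa>0$ fixed, the minimax rate is (Theorem 4)
$$
\max_{L\ge0}\ \min\Big\{\Big(1\wedge\frac d{\sqrt m}\Big)^{L},\ \frac1{\sqrt n}\Big(\frac pm\Big)^{L/2}\Big\}.
$$

(3) We show that a sparse precision matrix can imitate a dense matrix with small entries, up to added noise of known law (Lemma 2). This carries dense least favorable constructions into the sparse class, which is not closed under inversion or marginalization.

Section 2 fixes notation. Section 3 gives the estimators, Section 4 gives the minimax rates, and Section 5 concludes. Proofs are in Appendix A.

## 2. Notation

Write $\Sigma=E(XX^\top)$, $\Theta=\Sigma^{-1}$ and $\xi=E(XY)=\Sigma\beta$. Put $\ell=\log p$ and $\lambda=1\wedge d/\sqrt m$. Throughout, $p\ge m$ and $n$ exceeds an absolute constant.

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{1\to1}$ is the largest $\ell_1$ norm of a column. The letters $c,C$ and the relations $\lesssim,\asymp$ involve constants that depend only on the fixed order $L$ or exponent $\kappa$, when these are present.

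Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the ordered absolute entries of $a$, and set $\alpha_k=\sqrt k\,a_{(k)}\le1$. Define
$$
\psi(k)=\min\Big\{\frac{d\sqrt k}{\sqrt{nm}},\Big(\frac{d\sqrt k}{m}\Big)^{1/2},\frac d{\sqrt m},1\Big\},\qquad \Psi(a)=\max_{1\le k\le p}\alpha_k\psi(k).
$$

## 3. Estimating a Contrast

### 3.1 The model and a pilot estimator

**Assumption 1.**

(a) $X\sim N(0,\Theta^{-1})$. The eigenvalues of $\Theta$ lie in $[1/4,4]$, and each row has at most $d$ nonzero off-diagonal entries.

(b) $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma\le1$ and $\|\beta\|\le1$.

**Remark 1.** Nothing is assumed about the support of $\beta$, and there is no irrepresentability condition or minimum edge strength. The lower bounds use weak edges, so they do not conflict with results that assume exact neighborhood recovery.

Let $R(a)=\inf_T\sup E|T-a^\top\beta|$, where the supremum is over Assumption 1. Every bound on $R(a)$ below also holds for the smallest worst-case expected length of an honest 95% confidence interval. For upper bounds this follows from Markov's inequality, and for lower bounds from Fact 1 in the appendix.

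We compute $\hat\xi$, the average of $XY$, from half of the labeled sample. The remaining covariate vectors are split into a fixed number of folds of size $\asymp m$, with sample covariances $\hat\Sigma_0,\hat\Sigma_1,\ldots$. Every estimator of $a^\top\beta$ is clipped to $[-1,1]$.

**Lemma 1.** Suppose $d\ell\le cm$. Fold 0 yields a symmetric $\hat\Theta$, with eigenvalues in $[1/4,4]$, such that with probability at least $1-Cp^{-2}-Ce^{-cm}$,
$$
\|\hat\Theta-\Theta\|\le\|\hat\Theta-\Theta\|_{1\to1}\le Cd\sqrt{\ell/m}.
$$

### 3.2 Contrasts with small support

Suppose $a$ has at most $k$ nonzero entries. Put $x=\sqrt{\ell/m}$ and $y=\sqrt{\ell/n}$. Since $a^\top\beta=u^\top\xi$ with $u=\Theta a$, we first estimate $u$ and then remove the resulting bias.

1. If $k>d^2$, set $\hat u=\hat\Theta a$. Otherwise let $\hat u$ minimize $\|v-\hat\Theta a\|_1$ subject to $\|\hat\Sigma_1v-a\|_\infty\le Cx$.
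2. Set $\hat\tau=2a^\top\hat u-\hat u^\top\hat\Sigma_2\hat u$ and $\tilde u=\hat u+(\hat\tau-a^\top\hat u)a$.
3. Let $\mathbf X$ be the data matrix of fold 3 and let $P=I-aa^\top$. Let $w$ minimize $\|w\|$ subject to $\|P(\hat\xi-\mathbf X^\top w)\|_\infty\le Cy$. Output $\tilde u^\top\hat\xi-w^\top\mathbf X\tilde u$.

The weights in step 3 follow Javanmard and Montanari (2014) and Chen and Zhang (2023).

**Theorem 1.** If the unit vector $a$ has at most $k$ nonzero entries, then
$$
R(a)\lesssim n^{-1/2}+\min\{d\sqrt k\,xy,\ (d\sqrt k)^{1/2}x,\ dx,\ 1\}\lesssim n^{-1/2}+\ell\,\psi(k).
$$
The four terms of the minimum are attained by the output above, $\hat u^\top\hat\xi$, $a^\top\hat\Theta\hat\xi$ and $0$, respectively.

### 3.3 Higher-order corrections

For $L\ge0$ define
$$
T_L=\sum_{l=0}^L a^\top(I-\hat\Theta\hat\Sigma_1)\cdots(I-\hat\Theta\hat\Sigma_l)\,\hat\Theta\hat\xi .
$$
This is a split-sample version of the higher-order estimators of Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). See also Kong and Valiant (2018).

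**Theorem 2.** For every fixed $L\ge0$ and every unit vector $a$,
$$
R(a)\lesssim\big(d\sqrt{\ell/m}\big)^{L+1}+n^{-1/2}(p/m)^{L/2}.
$$
When $d\sqrt{\ell/m}\le c$, the bound is attained by $T_L$.

## 4. Minimax Rates

### 4.1 Sparse graphs imitate dense ones

Let $C_0$ be a large absolute constant. Fix $0<c_0\le1/20$ and put $\eta=c_0/\sqrt m$. Let $\mathcal G$ be a graph on $[p]$ of maximum degree at most $D$. Take $C_0\ell\le d_0\le\sqrt m$ such that $q=d_0/(8D)\le1$.

Let $Z$ be a symmetric matrix that vanishes off $\mathcal G$ and has independent entries on $\mathcal G$ with law
$$
\nu=(1-q)\delta_0+qU,\qquad U=\mathrm{Unif}[-\eta,\eta].
$$

**Lemma 2.** Let $H$ be symmetric, with $\|H-I\|\le1/4$ and $|H_{jk}|\le c\,q\eta/\ell^4$ on $\mathcal G$. There is a random symmetric matrix $\Theta$, equal to $H$ off $\mathcal G$, with the following properties.

(a) With probability at least $1-p^{-9}$, $\|\Theta-I\|\le1/2$ and each row of $\Theta$ has at most $d_0/2$ nonzero entries on $\mathcal G$.

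(b) Draw $m$ observations from $N(0,\Theta^{-1})$, or from $N(0,(H+Z)^{-1})$, and average over the random matrix. The two resulting laws are within total variation $1/p$.

On the negligible event that a matrix is not positive definite, we use $N(0,I)$ in its place.

The proof combines moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) with Lindeberg's replacement method. The law of $Z$ does not depend on $H$, so $Z$ can be disclosed to the statistician. This leaves a dense problem, which we treat with the information-percolation method of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

**Proposition 1.** Let $d\ge C_0\ell$. For every fixed $L\ge1$, every unit vector $a$ and every $k\le p$,
$$
R(a)\gtrsim n^{-1/2}+\alpha_k\min\big\{(\lambda/\ell^5)^L,\ n^{-1/2}(k/m)^{L/2}\big\}.
$$

### 4.2 Every contrast

**Theorem 3.** Let $p\ge m^5$ and $d\ge C_0\ell$. For every unit vector $a$,
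$$
n^{-1/2}+\ell^{-5}\Psi(a)\ \lesssim\ R(a)\ \lesssim\ \ell^2\{n^{-1/2}+\Psi(a)\}.
$$
The upper bound needs neither condition.

**Remark 2.** Let $a$ have $k$ nonzero entries of equal size. Up to logarithms, root-$n$ inference is possible if and only if
$$
m\gtrsim\min\{kd^2,\ nd\sqrt k,\ nd^2\}.
$$
The contrast may involve $kd$ neighbors, but for $k\le n$ its effective sparsity is only $d\sqrt k$. The case $k=1$, $N=0$ recovers the rate of Bradic, Fan and Zhu (2022) up to logarithms.

### 4.3 Every dimension

Call $a$ *$\kappa$-spread* if at least $\kappa p$ of its entries have size at least $\kappa/\sqrt p$. The flat vector $p^{-1/2}\mathbf 1$ is spread. So is a uniformly random direction, with high probability.

**Theorem 4.** Fix $\kappa>0$, and let $p\ge m^{1+\kappa}$ and $d\ge C_0\ell$. Put
$$
\rho=\max_{L\ge0}\min\{\lambda^L,\ n^{-1/2}(p/m)^{L/2}\}.
$$
For every $\kappa$-spread unit vector $a$,
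$$
\ell^{-C}\rho\lesssim R(a)\lesssim\ell^C\rho .
$$
The upper bound holds for every unit vector.

For example, take $N=0$, $d=n^{3/8}$ and $p=n^\pi$. The minimax rate is $n^{-r}$ up to logarithms, with $r$ as follows.

| $\pi$ | $r$ | attained by |
|---|---|---|
| $[7/4,\infty)$ | $1/8$ | $T_0$ |
| $[3/2,7/4]$ | $1-\pi/2$ | $T_1$ |
| $[5/4,3/2]$ | $1/4$ | $T_1$ |
| $[9/8,5/4]$ | $3/2-\pi$ | $T_2$ |
| $[13/12,9/8]$ | $3/8$ | $T_2$ |
| $(1,13/12]$ | $2-3\pi/2$ | $T_3$ |

**Remark 3.** The number of steps grows without bound as $d$ approaches $\sqrt m$. Up to logarithms, root-$n$ inference for a spread contrast requires $m\gtrsim nd^2$, and consistency requires $d\lesssim\sqrt m$. Without unlabeled data, a single coefficient tolerates degree $\sqrt n$ at the parametric rate. A spread contrast loses that rate at any degree that is a positive power of $n$.

## 5. Conclusion

We have determined how well a sparse conditional dependence graph replaces coefficient sparsity for linear contrasts, and how many unlabeled observations restore the parametric rate.

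Three matters remain open. The logarithmic factors are not sharp, and the lower bounds need $d\ge C_0\log p$. The upper bounds are proved for Gaussian designs. For contrasts that are not spread and $p<m^5$, Theorems 1 and 2 and Proposition 1 apply but need not match.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We use the standard bound for the nodewise Lasso (van de Geer et al., 2014, Section 2; Bickel, Ritov and Tsybakov, 2009). Under Assumption 1(a) and $d\ell\le cm$, each column of $\Theta$ is estimated with $\ell_1$ error at most $Cd\sqrt{\ell/m}$. This holds simultaneously for all columns, with the stated probability.

Let $\hat\Theta$ be a matrix closest to this estimate in $\|\cdot\|_{1\to1}$ among symmetric matrices with eigenvalues in $[1/4,4]$. This convex step at most doubles the error. For symmetric matrices, $\|\cdot\|\le\|\cdot\|_{1\to1}$. ∎

### A.2 Proofs of Theorems 1 and 2

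Because of clipping, events of probability $O(p^{-2}+e^{-cm})$ add $O(n^{-1/2})$ to the risk. We ignore them.

**Proof of Theorem 2.** Since $R(a)\le1$, we may assume $d\sqrt{\ell/m}\le c$. Condition on $\hat\Theta$. Put $A_j=I-\hat\Theta\hat\Sigma_j$ and $A=EA_j=(\Theta-\hat\Theta)\Sigma$. As $\hat\Theta\xi=(I-A)\beta$,
$$
ET_L=a^\top(I-A^{L+1})\beta .
$$
Lemma 1 therefore bounds the bias by the first term of the theorem.

For fixed vectors $v,v'$, Gaussian fourth moments give
$$
E\|v^\top A_j\|^2\lesssim\frac pm\|v\|^2,\qquad E\{v^\top(A_j-A)v'\}^2\lesssim\frac{\|v\|^2\|v'\|^2}m,\qquad E\{v^\top(\hat\xi-\xi)\}^2\lesssim\frac{\|v\|^2}n .
$$
The $l$th summand of $T_L$, minus its mean, equals
$$
a^\top A_1\cdots A_l\hat\Theta(\hat\xi-\xi)+\sum_{j=1}^l a^\top A_1\cdots A_{j-1}(A_j-A)A^{l-j}\hat\Theta\xi .
$$
By independence of the folds, its second moment is $O\{n^{-1}(p/m)^l\}$. ∎

**Proof of Theorem 1.** The term $dx$ is Theorem 2 with $L=0$. Put $s=d\sqrt k$. We may assume $sx^2\le c$, since otherwise the first two terms of the minimum exceed a constant.

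Let $h=\hat u-u$. We claim that
$$
\|h\|_1\lesssim sx,\qquad\|h\|\lesssim(\sqrt s\wedge d)\,x. \tag{1}
$$
If $k>d^2$, then $d\le\sqrt s$ and (1) follows from Lemma 1.

If $k\le d^2$, Bernstein's inequality shows that $u$ is feasible in step 1. Hence $\|h\|_1\le2\|\hat\Theta a-u\|_1\lesssim sx$ and $h^\top\hat\Sigma_1h\lesssim x\|h\|_1$. By Raskutti, Wainwright and Yu (2010, Theorem 1), with probability at least $1-Ce^{-cm}$,
$$
\|v\|\lesssim(v^\top\hat\Sigma_1v)^{1/2}+x\|v\|_1\quad\text{for all }v.
$$
So $\|h\|\lesssim\sqrt s\,x+sx^2\lesssim\sqrt s\,x$, which proves (1). It follows that $\hat u^\top\hat\xi$ has risk $O(n^{-1/2}+\sqrt s\,x)$.

For the remaining term we may assume $y\le c$. Let $\tau=a^\top u$. Given $\hat u$, the mean of $\hat\tau$ is $\tau-h^\top\Sigma h$, so
$$
E|\hat\tau-\tau|\lesssim m^{-1/2}+sx^2 .
$$
Also $\tilde u-u=Ph+(\hat\tau-\tau)a$, and by (1),
$$
\|Ph\|_1\le\|h\|_1+\sqrt k\,\|h\|\lesssim sx.
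$$

Let $b\perp a$ solve $P\Sigma b=P\xi$, so that $\|b\|\lesssim1$. If fold 3 has $m_3$ rows, Bernstein's inequality shows that $\mathbf Xb/m_3$ is feasible in step 3. Thus $\|w\|\lesssim m^{-1/2}$.

The error of the output is
$$
u^\top(\hat\xi-\xi)-w^\top\mathbf Xu+(Ph)^\top P(\hat\xi-\mathbf X^\top w)+(\hat\tau-\tau)(a^\top\hat\xi-w^\top\mathbf Xa).
$$
The weights depend only on $\hat\xi$ and $\mathbf XP$. Since $\operatorname{cov}(PX,X^\top u)=Pa=0$, they are independent of $\mathbf Xu$. The four terms therefore have expected absolute values of order at most $n^{-1/2}$, $m^{-1/2}$, $sxy$ and $m^{-1/2}+sx^2$. Since $x\le y$, the theorem follows. ∎

### A.3 Proof of Lemma 2

*Step 1: matching moments.* Let $J=\lceil8\ell\rceil$. Fix an edge $jk$ of $\mathcal G$ and put $\theta=H_{jk}$. On polynomials $Q$ of degree at most $J$, define
$$
\phi(Q)=E\{Q(Z_{jk}+\theta)-Q(Z_{jk})\}.
$$
We use three classical inequalities, with maxima taken over $[-\eta,\eta]$:

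- Markov's inequality: $\max|Q'|\le J^2\eta^{-1}\max|Q|$.
- Nikolskii's inequality: $\max|Q|\le(J+1)\|Q\|_{L^2(U)}$.
- Chebyshev's growth bound: enlarging the interval by $\eta/J^2$ increases the maximum of such a polynomial by at most an absolute factor.

Together they give $|\phi(Q)|\le C|\theta|J^3\eta^{-1}\|Q\|_{L^2(U)}$. By the Riesz representation, $\phi(Q)=\int Qh\,dU$ for a polynomial $h$ of degree at most $J$ with
$$
\max|h|\le C|\theta|J^4/\eta\le q .
$$
Also $\int h\,dU=\phi(1)=0$. Hence $\nu_{jk}=\nu+hU$ is a probability law on $[-\eta,\eta]$ with mass $1-q$ at zero. Its first $J$ moments equal those of $Z_{jk}+H_{jk}$.

Draw $\Theta_{jk}\sim\nu_{jk}$ independently over the edges of $\mathcal G$.

*Step 2: degrees.* Consider any hybrid matrix whose entry on each edge is either $H_{jk}+Z_{jk}$ or $\Theta_{jk}$. Call the edge *active* if the corresponding $Z_{jk}$ or $\Theta_{jk}$ is nonzero.

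Each row has at most $d_0/8$ active edges in expectation. By Chernoff's bound, all rows have at most $d_0/2$ with probability at least $1-p^{-9}$. On that event the hybrid differs from $H$ by a matrix with absolute row sums at most $d_0\eta\le1/20$. This proves (a).

*Step 3: one replacement.* Fix an edge $jk$ and condition on all other entries of a hybrid, assuming they satisfy the degree bound. Let $\Theta_*$ have zero in position $jk$, and put $\Theta_t=\Theta_*+t(e_je_k^\top+e_ke_j^\top)$.

Let $\mu_1,\mu_2$ be the nonzero eigenvalues of $\Theta_*^{-1}(e_je_k^\top+e_ke_j^\top)$. They are real and bounded by 2. The likelihood ratio of $m$ observations under $\Theta_t$ against $\Theta_*$ is
$$
\Lambda_t=\{(1+t\mu_1)(1+t\mu_2)\}^{m/2}\exp\Big(-t\sum_{i\le m}X_{ij}X_{ik}\Big).
$$
It is analytic in $t$, and for complex $|t|\le8\eta$,
$$
E_*|\Lambda_t|^2=\prod_{i=1}^2\Big(1+\frac{|t|^2\mu_i^2}{1+2\mu_i\operatorname{Re}t}\Big)^{m/2}\le C .
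$$
By Cauchy's estimate, its Taylor coefficient of order $i$ has $L^2$ norm at most $C(8\eta)^{-i}$.

The two laws for $t$ are supported in $[-2\eta,2\eta]$ and share $J$ moments. Their mixtures are therefore within total variation $C4^{-J}$. Replacing the edges one at a time costs at most $p^2(C4^{-J}+p^{-9})\le1/p$. ∎

### A.4 Proof of Proposition 1

We use two facts. The first is Le Cam's method for two priors.

**Fact 1.** Suppose two priors each give mass at least $0.9$ to Assumption 1 together with $a^\top\beta\ge\delta$ and $a^\top\beta\le-\delta$, respectively. If their data laws are within total variation $1/2$, then $R(a)\gtrsim\delta$. Every honest 95% interval also has worst-case expected length $\gtrsim\delta$.

Indeed, after conditioning the priors on these events, the data laws are within $0.7$. The usual testing argument then applies. Taking $\Theta=I$, $\sigma=1$ and $\beta=\pm a/(4\sqrt n)$ gives $R(a)\gtrsim n^{-1/2}$.

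**Fact 2** (Abbe and Boix-Adserà, 2020). Let the vertices of a finite graph carry independent uniform signs $s_v$. On each edge $e=uv$, observe $\theta_es_us_v+g_e$, where the $g_e$ are independent standard normal. Open the edges independently with probabilities $E\tanh^2(\theta_e^2+\theta_eg_e)$. Then, for any two vertices $u,v$,
$$
E\{E(s_us_v\mid\text{observations})\}^2\le\operatorname{pr}(u\text{ and }v\text{ are connected}).
$$

The opening probability equals $E\tanh(\theta_e^2+\theta_eg_e)$, which is at most $\theta_e^2$.

*Step 1: reductions.* Permutations and sign changes of coordinates preserve Assumption 1. So we may assume $a_j\ge a_{(k)}$ for $j\le k$. The other covariates will be independent standard normal with zero coefficients, and we work in $\mathbb R^k$.

Put $d_0=d\wedge\lfloor\sqrt m\rfloor$ and
$$
b=c\min\{\lambda/\ell^5,\ n^{-1/(2L)}(k/m)^{1/2}\}.
$$
We show that $R(a)\gtrsim\alpha_kb^L$. We first choose $c_0$ small, then $c$ small, and then a large constant $C_1$.

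By the parametric bound, we may assume $\alpha_kb^L\ge C_1n^{-1/2}$. Then $k/m$ is large and $d_0\ge C_0\ell$.

Let $Z$ be as in Lemma 2 for the complete graph on $[k]$, with $D=k$. Discard the event, of probability at most $p^{-9}$, on which $\|Z\|_{1\to1}>1/20$. Put $\Sigma_Z=(I+Z)^{-1}$.

*Step 2: a dense model.* Let $v_0=k^{-1/2}\mathbf 1$, let $v_1,\ldots,v_L$ be independent $N(0,I/k)$, and put $V=(v_0,\ldots,v_L)$. For $S=\pm1$, generate each observation by
$$
X=X'+X''+\sqrt b\sum_{i=1}^Lf_i\,\Sigma_Z(v_{i-1}+v_i),\qquad Y=\tfrac S2\,v_L^\top X'+\zeta .
$$
Here $X',X''\sim N(0,\Sigma_Z/2)$, $f_i\sim N(0,1)$ and $\zeta\sim N(0,1/4)$ are independent.

Index $(L+1)\times(L+1)$ matrices from zero, and put
$$
B=b\sum_{i=1}^L(e_{i-1}+e_i)(e_{i-1}+e_i)^\top,\qquad\Gamma=V^\top\Sigma_ZV .
$$
By Woodbury's identity, this is a Gaussian linear model with
$$
\begin{aligned}
\Theta&=I+Z-V(I+B\Gamma)^{-1}BV^\top,\\
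\beta&=\tfrac S4V(I+B\Gamma)^{-1}e_L,\\
\sigma^2&=\tfrac14+\tfrac18\Gamma_{LL}-\tfrac1{16}e_L^\top\Gamma(I+B\Gamma)^{-1}e_L .
\end{aligned}\tag{2}
$$

*Step 3: the sign $S$ cannot be tested.* Take $S$ uniform. Disclose $Z$ and all copies of $X'$. Let $O$ be an orthogonal matrix, depending only on the labeled copies of $X'$, whose first $n$ rows span those copies. Disclose the vector $\omega$ formed by the first $n$ coordinates of $S\,Ov_L$. The responses can be simulated from this information.

Now let $f_i\in\mathbb R^m$ collect the $i$th factor over all observations. Disclose the $2L$ matrices
$$
\sqrt{8Lb}\;f_i(Ov_j)^\top+G_{ij},\qquad 1\le i\le L,\quad j\in\{i-1,i\},
$$
where the $G_{ij}$ are independent standard Gaussian matrices.

The vector $(I+Z)X''$ has covariance $(I+Z)/2\succeq I/4$. Hence $(I+Z)(X-X')$ can be simulated by summing these matrices, dividing by $\sqrt{8L}$, rotating back and adding independent noise.

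Finally, disclose the absolute values of all entries of the $f_i$ and $Ov_j$. What remains is the model of Fact 2, with the following vertices:

- a root, representing the known vector $Ov_0$;
- a terminal with sign $S$, representing the first $n$ coordinates $S\omega$ of $Ov_L$;
- one vertex for each entry of the $f_i$, and one for each other entry of $Ov_1,\ldots,Ov_L$.

By symmetry under a global sign change, fixing the root's sign loses nothing. On each edge, $\theta_e^2$ is $8Lb$ times the product of the squared magnitudes at its ends. After merging parallel edges, the root has squared magnitude 1 and the terminal has $\|\omega\|^2$.

A self-avoiding path from the root to the terminal alternates between $j\ge L$ factor entries and $j-1$ vector entries. There are at most $4^j$ choices for the sequence of layers it visits. Each factor entry has $m$ choices and fourth moment 3. Each vector entry has at most $k$ choices and fourth moment $3/k^2$. Also $E\|\omega\|^2=n/k$. A union bound over paths gives
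$$
E\{E(S\mid\text{data})\}^2\le\sum_{j\ge L}4^j(8Lb)^{2j}(3m)^j\Big(\frac3k\Big)^{j-1}\frac nk\le n\sum_{j\ge L}\Big(\frac{Cb^2m}k\Big)^j\le0.01,
$$
by the choice of $b$. The data laws for $S=\pm1$ are therefore within total variation $0.1$.

*Step 4: removing the dependence on $Z$.* The functions $v_0^\top\Sigma_Zv_0$ and $k^{-1}\operatorname{tr}\Sigma_Z$ are convex on $\{\|Z\|\le1/2\}$ and 4-Lipschitz there in Frobenius norm. Extend them to all symmetric matrices by taking suprema of tangent planes.

By the convex Poincaré inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.17), both have variance $O(\eta^2)$. Let $\tau_0$ and $\tau$ be their medians, which lie in $[0.9,1.1]$. Put $\Gamma_0=\operatorname{diag}(\tau_0,\tau,\ldots,\tau)$. Conditioning on $Z$ and averaging over $V$ gives
$$
E\|\Gamma-\Gamma_0\|^2\lesssim k^{-1}+\eta^2 .
$$

Replace $\Gamma$ by $\Gamma_0$ in (2). On the high-probability event $\|V\|\le2$, this changes $\Theta$ (in Frobenius norm), $\beta$ and $\sigma^2$ by $O(\|\Gamma-\Gamma_0\|)$. The Kullback–Leibler divergence for the whole sample is then $O(m\|\Gamma-\Gamma_0\|^2)$. So each data law moves by $O(\sqrt{m/k}+c_0)+o(1)\le0.05$ in total variation.

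*Step 5: making the graph sparse.* The precision matrix is now $H+Z$, where
$$
H=I-V(I+B\Gamma_0)^{-1}BV^\top .
$$
None of $H$, $\beta$ and $\sigma$ depends on $Z$. With high probability $\|H-I\|\le1/4$, and the off-diagonal entries of $H$ are $O(b\ell/k)$. By the choice of $b$, they are at most the bound required in Lemma 2.

Apply that lemma conditionally on $V$, keeping the law of $Y$ given $X$ fixed. The resulting priors satisfy Assumption 1 with high probability, and their data laws are within $1/2$.

*Step 6: separation.* The matrix $I+B\Gamma_0$ is tridiagonal with superdiagonal entries $b\tau$. The $(0,L)$ entry of its inverse is therefore $(-b\tau)^L/\det(I+B\Gamma_0)$.

Moreover $a^\top v_0\ge\alpha_k$, while $a^\top v_i=O_P(k^{-1/2})$ for $i\ge1$. The latter is negligible against $\alpha_kb^L\ge C_1n^{-1/2}$. Hence
$$
(-1)^LS\,a^\top\beta\gtrsim\alpha_kb^L
$$
with probability at least $0.99$. Fact 1 completes the proof. ∎

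### A.5 Proof of Theorem 4

Put $\rho_L=n^{-1/2}(p/m)^{L/2}$. Let $L_*$ be the largest $L\ge0$ with $\rho_L\le\lambda^L$. Since $p/m\ge n^\kappa$, we have $L_*\le1/\kappa$.

The sequence $\rho_L$ increases and $\lambda^L$ does not, so $\rho=\max(\rho_{L_*},\lambda^{L_*+1})$. If $\lambda=1$, the upper bound is trivial. Otherwise it is Theorem 2 with $L=L_*$.

For the lower bound, take $k=\lceil\kappa p\rceil$, for which $\alpha_k\ge\kappa^{3/2}$. Apply Proposition 1 with $L=L_*+1$, and also with $L=L_*$ if $L_*\ge1$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Split $a$ into $O(\ell)$ blocks, the $j$th containing the entries with ranks in $[2^j,2^{j+1})$. That block has at most $2^j$ entries and norm at most $\alpha_{2^j}$. Apply Theorem 1 to each block and add the estimators.

**Lower bound.** Fix $k$. We show that $R(a)\gtrsim\ell^{-5}\alpha_k\psi(k)$. We may assume that the right side is at least $n^{-1/2}$, so that $\ell^5\le\sqrt n$.

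Decrease $d$ if necessary to the largest value for which
$$
d\,(\sqrt k\wedge d)\le m. \tag{3}
$$
If this changes $d$, the new value is at least $\lfloor\sqrt m\rfloor\ge C_0\ell$ and the new $\psi(k)$ is at least $1/4$, so nothing is lost.

If $k\ge nd^2$, Proposition 1 with $L=1$ proves the claim. Assume now that $k<nd^2$. Then (3) gives $k\le nm$. As before, let $a_j\ge a_{(k)}$ for $j\in A=[k]$.

*Step 1: construction.* Put $r=\lfloor\sqrt k\wedge(d/2)\rfloor$. Form $\lfloor k/r^2\rfloor$ disjoint groups in $A$, each made of $r$ cells of size $r$. Assign $\lfloor rd/16\rfloor$ *hidden covariates* to each group. Their total number satisfies
$$
K\asymp kd/r\asymp\max(d\sqrt k,k),\qquad K\lesssim nm .
$$

Give each hidden covariate its own pool of $\lfloor p/(2K)\rfloor$ coordinates outside $A$. Independently for each hidden covariate $j$, make two choices:

- Choose its position $l_j$ uniformly from its pool.
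- Choose one uniform element from each cell of its group. Let $\delta_j\in\mathbb R^A$ equal $t=c/(\sqrt m\,\ell^3)$ on these $r$ elements and zero elsewhere.

If $r^2\le d/2$, put $Z=0$. Otherwise let $Z$ be as in Lemma 2 for the union of the complete graphs on the groups, with $D=r^2$, $d_0=d\wedge\lfloor\sqrt m\rfloor$ and $c_0=1/20$. Again discard the event $\|Z\|_{1\to1}>1/20$, and write $\Sigma_Z=(I+Z)^{-1}$ on $A$.

Put $\gamma=\{16\max(n,K)\}^{-1/2}$, and generate
$$
X_A\sim N(0,\Sigma_Z),\qquad X_{l_j}=-\delta_j^\top X_A+\zeta_j,\qquad Y=S\gamma\sum_{j=1}^K\zeta_j+\zeta_0 .
$$
The $\zeta_j$ with $j\ge1$ and all other covariates are independent standard normal. The error $\zeta_0$ is independent normal with variance $1-K\gamma^2$.

With $\Delta=(\delta_1,\ldots,\delta_K)$, the precision matrix is $H+Z$. Here $H$ equals
$$
\begin{pmatrix}I+\Delta\Delta^\top&\Delta\\ \Delta^\top&I\end{pmatrix}
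$$
on $A\cup\{l_1,\ldots,l_K\}$ and the identity elsewhere. The coefficient vector is $\beta=S\gamma\sum_j(\delta_j+e_{l_j})$, which does not depend on $Z$.

*Step 2: membership in the class.* By Chernoff's bound, with high probability every row of $\Delta$ has at most $d/4$ nonzero entries. Each column has $r\le d$. By (3), $\|\Delta\|^2\le t^2dr\le t^2m$ is small. Hence $\|H-I\|\le1/4$ and $\|\beta\|\le1$. If $r^2\le d/2$, then $H$ already has degree at most $d$.

Otherwise, two rows in one group share a binomial number of columns, with mean at most $d/r$. With high probability, all off-diagonal entries of $\Delta\Delta^\top$ are then $O(t^2\ell d/r)$.

By (3), $r\le\sqrt m$ and $dr\le m$, so $dr\lesssim d_0\sqrt m$. With $q=d_0/(8r^2)$, this gives
$$
t^2\ell d/r\lesssim c^2q\eta/\ell^5 .
$$
Lemma 2, applied conditionally on $\Delta$ and the positions, replaces $H+Z$ by a matrix of degree at most $d/4+d_0/2\le d$. The cost in total variation is $o(1)$.

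*Step 3: separation.* We have
$$
S\,a^\top\beta\ge\gamma Krt\,a_{(k)}-\gamma\sum_j|a_{l_j}|.
$$
The first term is of order
$$
\frac{\alpha_k\,t\,d\sqrt k}{\max(n,d\sqrt k,k)^{1/2}}\gtrsim\ell^{-3}\alpha_k\psi(k).
$$
The second has expectation $O(\gamma K\|a\|_1/p)=O(\sqrt{K/p})=o(n^{-1/2})$.

*Step 4: indistinguishability.* Disclose $Z$. Let $P_0$ be the law under which $X_A\sim N(0,\Sigma_Z)$ and all other variables, including $Y$, are independent standard normal. For either sign $S$, the data $(Z,X_A,Y)$ have the same law in Step 1 as under $P_0$.

Apply the chain rule for the Kullback–Leibler divergence to the pools in order. By convexity, at pool $j$ we may also condition on $(l_i,\delta_i)$ for $i<j$. This determines
$$
F=Y-S\gamma\sum_{i<j}\zeta_i,
$$
which is independent of $X_A$ and has variance $v\in[15/16,1]$.

Given $\delta_j=\delta$ and the conditioning variables, the entries of $X_{l_j}$ are independent $N(\mu,1-\chi)$, where:

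- in labeled rows, $\mu=-\delta^\top X_A+S\gamma F/v$ and $\chi=\gamma^2/v$;
- in unlabeled rows, $\mu=-\delta^\top X_A$ and $\chi=0$.

Let $\Lambda$ be the likelihood ratio of this column against a standard normal column, averaged over $\delta$. Since the position is uniform, the divergence contributed by the pool is at most $(E_0\Lambda^2-1)/\lfloor p/(2K)\rfloor$.

Let $\delta'$ be an independent copy of $\delta$, with corresponding mean $\mu'$. One row contributes to $E_0\Lambda^2$ the factor
$$
(1-\chi^2)^{-1/2}\exp\Big\{\frac{\mu\mu'-\chi(\mu^2+\mu'^2)/2}{1-\chi^2}\Big\}\le(1-\chi^2)^{-1/2}\exp\Big(\frac{\mu\mu'}{1-\chi^2}\Big).
$$
Given $(Z,\delta,\delta')$, the pairs $(\mu,\mu')$ are centered Gaussian and independent across rows. For such a pair with covariance $\varrho$ and small variances $w,w'$, and for $z\in[1,2]$,
$$
Ee^{z\mu\mu'}=\{(1-z\varrho)^2-z^2ww'\}^{-1/2}\le\exp(C|\varrho|+Cww').
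$$
Averaging over the conditioning variables therefore gives
$$
E\,E_0\Lambda^2\le E\exp\big(Cm|\delta^\top\Sigma_Z\delta'|+Cmr^2t^4+Cn\gamma^2\big).
$$
The last two terms in the exponent are bounded.

Given $\delta'$, put $h_i=\sum_{i':\,\delta'_{i'}\ne0}|(\Sigma_Z)_{ii'}|$. Since $\|\Sigma_Z\|_{1\to1}\le2$, we have $h_i\le2$ and $\sum_ih_i\le2r$. Also $Cmt^2\le1$. The elements chosen from different cells are independent, so
$$
E\exp(Cm|\delta^\top\Sigma_Z\delta'|)\le\prod_{\text{cells}}\Big(1+\frac4r\sum_{i\in\text{cell}}h_i\Big)\le e^8 .
$$

The total divergence from $P_0$ is thus $O(K^2/p)=O(n^2m^2/m^5)=o(1)$ for either sign. Fact 1 completes the proof. ∎
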